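\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,paralist,xspace,times,fullpage}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}

\newcommand{\tricritcont}{\textsc{Tri-Crit-Cont}\xspace}
\newcommand{\fmax}{f_{\max}}
\newcommand{\fmin}{f_{\min}}
\newcommand{\fr}{f_{\mathtt{rel}}}
\newcommand{\finf}{f_i^{(\mathtt{inf})}}
\newcommand{\eps}{\varepsilon}
\newcommand{\II}{\mathcal{I}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\idle}{\mathrm{idle}}

\begin{document}

\title{Energy-aware scheduling of mapped task graphs under reliability
and makespan constraints: an approximation scheme parameterized by the
number of processors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A task graph has been mapped onto $p$ identical processors whose speeds
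vary continuously in a bounded range. Each task is executed once or
twice, and the speeds must be chosen so as to minimize the energy,
subject to a deadline and to a reliability threshold per task. Aupy,
Benoit and Robert proved this problem NP-hard on one processor, and left
its approximability open. For arbitrary task graphs, we compute a
schedule within a factor $1+\eps$ of the optimal energy in time
$(p/\eps)^{O(p)}|\II|^{O(1)}$, where $|\II|$ is the input size. No
constraint is relaxed. In particular, there is a fully polynomial time
approximation scheme for every fixed~$p$, which was previously known for
linear chains. When $p$ is part of the input, we strengthen NP-hardness
to hardness of approximation within some constant factor. We also show
that the exponent $O(p)$ cannot be replaced by $o(p)$ under the
Exponential Time Hypothesis, and that under its gap version the time must
be exponential in~$p$ even for some fixed~$\eps$.
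\end{abstract}

\section{Introduction}

Lowering the speed of a processor saves energy, since the dynamic power
is cubic in the speed. It also makes transient faults more
frequent~\cite{ZMM}. A task with a reliability requirement can therefore
be run in two ways: once, at a high enough speed, or twice, at a lower
speed. The second option takes much longer, but it may consume less
energy. When the tasks have dependences and share a deadline, they
compete for the time that makes re-execution profitable.

Aupy, Benoit and Robert~\cite{ABR} formalized this trade-off for a
directed acyclic graph (DAG) whose mapping onto $p$ processors is given.
With continuous speeds, their problem is called \tricritcont. Their main
theorem states that it is NP-hard for a linear chain on one processor,
by a reduction from SUBSET-SUM. They solve forks with one task per
processor in polynomial time, give heuristics for general DAGs, and ask
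for performance guarantees, if only for special classes of graphs. Their
reduction relies on large numbers, and does not rule out any
approximation ratio. Let us review what is known.

The closest result is due to Aupy and Benoit~\cite{AB}. They give a fully
polynomial time approximation scheme (FPTAS) for linear chains, in a
model that also allows replication, and they study independent tasks
whose mapping has to be chosen. For general mapped DAGs without
re-execution, the problem with continuous speeds is convex. With one
discrete speed per task, it can be approximated within a ratio that
depends on the gaps between the speeds~\cite{ABDR,SFMT}. We know of no
approximation scheme for \tricritcont on general DAGs, even with two
processors.

\tricritcont is also a time-cost trade-off problem with non-convex costs.
With arbitrary discrete costs, the deadline version of that problem is
APX-hard~\cite{DW}, and Unique Games-hard to approximate within any
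constant~\cite{Svensson}. These reductions choose the costs freely,
whereas here the cost of a task is dictated by its weight. Grigoriev and
Woeginger~\cite{GW} give a dynamic program for orders of bounded width
and integer dates. Its running time is polynomial in the time horizon,
with an exponent that grows with the width. Rounding the durations to
shorten the horizon is not harmless in our setting: a path that already
runs at maximum speed cannot recover a delay, however small.

This paper determines how the approximability of \tricritcont depends on
the number of processors. After recalling the model
(Section~\ref{sec.model}), we give a $(1+\eps)$-approximation for
arbitrary mapped DAGs that runs in time $(p/\eps)^{O(p)}|\II|^{O(1)}$ and
meets all constraints exactly (Section~\ref{sec.scheme}). It is an FPTAS
for each fixed~$p$, and the degree in the input size does not depend
on~$p$. For fixed~$\eps$ and $n$ tasks, it remains polynomial up to
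$p=O(\log n/\log\log n)$. We then prove that there is no polynomial time
approximation scheme for unbounded~$p$ unless P${}={}$NP, and that the
exponent $O(p)$ is optimal under the Exponential Time Hypothesis
(Section~\ref{sec.lower}). Open questions are listed in
Section~\ref{sec.conclusion}.

Several of our tools are classical. The recursive dissection, with a
small loss at each level, follows Arora~\cite{Arora}. Trimming lists of
partial solutions goes back to Ibarra and Kim~\cite{IK}, and is used for
chains in~\cite{AB}. Hitting all long optimal paths with a few vertices
is the idea behind the shortest-path covers of Abraham et
al.~\cite{AFGW}. Our reduction stores values in non-decreasing counters,
in the spirit of Bodlaender et al.~\cite{BGNS}, and repeats its checks
until the counters are stable, as in~\cite{LMS}. The main new step is
Proposition~\ref{prop.profile}: after a short period in which everything
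runs as fast as possible, the effect of the past is captured by a
combinatorial description and at most $2p+1$ dates, however many
dependences cross that period.

\section{The tri-criteria problem}
\label{sec.model}

We use the model of~\cite{ABR}. The DAG has tasks $T_1,\dots,T_n$, of
weights $w_i>0$. The mapping gives an ordered list of tasks for each of
the $p\le n$ processors. The edges and the lists together generate a
partial order~$\prec$. We call \emph{path} any totally ordered set,
possibly empty. Speeds lie in $[\fmin,\fmax]$, and the threshold speed
$\fr$ satisfies $0<\fmin\le\fr\le\fmax$. All data are rational. Each
execution uses a constant speed, which is no restriction
by~\cite[Lemma~1]{ABR}.

\subsection{Makespan}

An execution of $T_i$ at speed $f$ lasts $w_i/f$. If $T_i$ is
re-executed, time is reserved for both executions. All tasks must be
processed in $[0,D]$, in an order compatible with~$\prec$.

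\subsection{Reliability}

An execution of $T_i$ at speed $f$ fails with probability
$\lambda_0w_i\exp(-df)/f$, where $\lambda_0>0$ and $d\ge0$. A task fails
if all its executions do. This must be no more likely than the failure of
a single execution at speed~$\fr$. Thus one execution requires $f\ge\fr$.
Two executions at a common speed $f$ require $f\ge\finf$, where $\finf$
is the positive solution of
\[
\lambda_0w_i\exp(-2df)/f^2=\exp(-d\fr)/\fr .
\]
We write $\varphi_{i,1}=\fr$ and $\varphi_{i,2}=\max(\fmin,\finf)$.

\subsection{Energy}

An execution of $T_i$ at speed $f$ consumes $w_if^2$, and both executions
of a re-executed task are charged. The \emph{mode} $b\in\{1,2\}$ of a
task is its number of executions. For $t>0$, let
\[
E_i^b(t)=b\,w_i\max\left(\varphi_{i,b},\frac{b\,w_i}{t}\right)^2
\qquad\text{and}\qquad E_i(t)=\min\left(E_i^1(t),E_i^2(t)\right).
\]
Each $E_i^b$ is convex and non-increasing. For $t,t'>0$ and $a\ge1$, the
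definition gives
\begin{equation}
\label{eq.energy}
E_i^b(t/a)\le a^2E_i^b(t),\qquad
\frac{w_i^3}{t^2}\le E_i^b(t)\le E_i^b(t')+\frac{8w_i^3}{t^2}.
\end{equation}

For $t\ge w_i/\fmax$, the least energy needed to process $T_i$ reliably
within time $t$ is $E_i(t)$. Indeed, two executions may be given the same
speed (see also~\cite[Lemma~2]{ABR}): the time, the energy and the
logarithm of the failure probability are convex in~$f$, so both speeds
can be replaced by their mean. Moreover, if the speed prescribed by
$E_i^2(t)$ exceeds $\fmax$, then $E_i^1(t)<E_i^2(t)$.

\subsection{Optimization problem}

\tricritcont therefore reads as follows. Choose durations
$t_i\ge w_i/\fmax$, whose sum along every path is at most~$D$, so as to
minimize $\sum_iE_i(t_i)$. We denote the minimum by $\OPT$. An instance
is feasible if and only if the durations $w_i/\fmax$ meet the deadline.
This is easy to check, and we assume it from now on.

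\section{Approximation scheme for \tricritcont}
\label{sec.scheme}

\begin{theorem}
\label{thm.scheme}
There is a deterministic algorithm that, given a feasible instance $\II$
of \tricritcont on $p$ processors and $0<\eps\le1/2$, returns a feasible
schedule of energy at most $(1+\eps)\OPT$ in time
$(p/\eps)^{O(p)}|\II|^{O(1)}$.
\end{theorem}

Since we cannot afford to lose time, we pay for every simplification in
energy. We cut the tasks into small pieces, and halve the time axis of a
near-optimal schedule recursively. Around each cut, the pieces are given
their minimum duration. The remaining pieces fall into clusters that
belong to a small family, known in advance. For each member of the
family, the algorithm keeps a short list of partial solutions.

It is enough to obtain the ratio $1+O(\eps)$, with an absolute constant,
when $1/\eps$ is an integer. The speed $\varphi_{i,2}$ may be irrational.
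We replace it by a rational number in
$[\varphi_{i,2},(1+\eps)\varphi_{i,2}]$, obtained in polynomial time by
bisection on the logarithm of the equation for~$\finf$. This preserves
reliability and multiplies $\OPT$ by at most $(1+\eps)^2$.

\subsection{Pieces and reference schedule}

We first cap the speed, so that accelerating a small amount of work is
cheap:

\begin{lemma}
\label{lem.cap}
There are a speed $F\in\{\fmax,\fmax/2,\fmax/4,\dots\}$ with
$F^3\le32\,\OPT/(\eps D)$, and feasible durations $t_i\ge w_i/F$ of total
energy at most $(1-\eps)^{-2}\OPT$.
\end{lemma}

\begin{proof}
If $\fmax^3\le32\,\OPT/(\eps D)$, take $F=\fmax$. Otherwise, choose $F$
with $4\,\OPT<\eps DF^3\le32\,\OPT$. Let $\hat t_i$ be optimal durations,
and let $t_i=\max((1-\eps)\hat t_i,w_i/F)$. The energy bound follows
from~\eqref{eq.energy}. If $t_i=w_i/F$, then
$E_i(\hat t_i)\ge w_i^3/\hat t_i^2\ge F^3t_i/4$. The total duration of
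such tasks is thus at most $4\,\OPT/F^3\le\eps D$. The other tasks
contribute at most $(1-\eps)D$ to any path.
\end{proof}

The algorithm tries every $F$ of this sequence for which the durations
$w_i/F$ meet the deadline, and keeps the best result. There are at most
$1+\log_2(D\fmax/w_1)$ such values. We analyze the run that uses the
value of Lemma~\ref{lem.cap}. For $0\le k\le H$, set
\[
H=\left\lceil\log_2\frac{np}{\eps^2}\right\rceil,\qquad
\gamma=\frac{\eps^2}{8p^2(H+1)},\qquad
\ell_k=\frac{D}{2^k},\qquad g_k=\gamma\ell_k,\qquad q=\frac{g_H}{64}.
\]
We write $\Lambda$ for any quantity bounded by
$(p\ln(3n)/\eps)^{O(p)}$.

\paragraph{Pieces.}
A task with $w_i/F<q$ forms a single \emph{tiny} piece, and we set
$m_i=1$. Any other task is replaced by a sequence of
$m_i=\lfloor w_i/(Fq)\rfloor$ \emph{regular} pieces. A piece $u$ of $T_i$
has \emph{length} $r_u=w_i/(Fm_i)$, and $r(X)$ is the total length of a
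set~$X$. All lengths are less than $2q$, and regular pieces have length
at least~$q$. The number $N\le n+pD/q$ of pieces is polynomial in $n$ and
$1/\eps$. The order $\prec$ extends naturally to pieces. Let $e_u$ be the
earliest starting time of $u$ when every piece $v$ lasts~$r_v$.

An \emph{assignment} on a set $X$ of pieces gives each $u\in X$ a
duration $t_u\le D$ of the form $r_u(1+\gamma)^j$, with $j\ge0$ an
integer, and a mode~$b_u$. Pieces of the same task must have the same
mode. A piece $u$ of $T_i$ costs $E_i^{b_u}(m_it_u)/m_i$, and the cost of
the assignment is the sum over~$X$. Suppose that an assignment on all
pieces meets the deadline. If we give each task the total duration of its
pieces, we get a feasible solution of \tricritcont. By convexity of
$E_i^b$, its energy is at most the cost of the assignment.

To \emph{freeze} a piece $u$ is to set $t_u=r_u$, keeping its mode.
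By~\eqref{eq.energy}, this adds at most $8F^3r_u$ to the cost.

\paragraph{Reference schedule.}
The following schedule is used only in the analysis. Schedule the tasks
with the durations $t_i$ of Lemma~\ref{lem.cap} and their best modes, and
split each task evenly among its pieces. Let $s'_u$ be the resulting
starting times, and set $s_u=(1-\eps)s'_u+\eps e_u$. These dates are
feasible for the durations $(1-\eps)t_i/m_i+\eps r_u\ge r_u$. Rounding
the durations down gives an assignment $A^*$ on all pieces, with
durations $t^*_u$ that are constant on each task, such that
\begin{equation}
\label{eq.refcost}
\cost(A^*)\le(1-\eps)^{-4}(1+\gamma)^2\,\OPT .
\end{equation}
The \emph{slot} of $u$ is the interval $[s_u,s_u+t^*_u]\subseteq[0,D]$.
If $u\prec v$, then $s_u+t^*_u\le s_v$, and
\begin{equation}
\label{eq.lip}
0<e_v-e_u\le(s_v-s_u)/\eps .
\end{equation}

\subsection{Blocks and clusters}

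A \emph{$k$-cell} is a nonempty set made of all the regular pieces of one
processor whose value $e_u$ lies in an interval $[jg_k,(j+1)g_k)$, with
$j$ an integer. Its total length is at most $g_k+2q\le3g_k/2$. For $k<H$,
a $k$-cell is a union of $(k+1)$-cells.

A \emph{$k$-block} is a set $X$ that consists, on each processor, of a
possibly empty run of consecutive $k$-cells, and such that
$|e_u-e_v|\le4p\ell_k/\eps$ for all $u,v\in X$. Once the smallest $e_u$
in $X$ is known, at most $4p/(\eps\gamma)+2$ cells are eligible on each
processor. Hence there are at most $N\Lambda$ $k$-blocks, and the
algorithm can list them.

Clusters, on the other hand, depend on the reference schedule. The
\emph{$k$-windows} are the intervals $[j\ell_k,(j+1)\ell_k]$ for
$0\le j<2^k$. The \emph{core} of a $k$-window is obtained by removing an
interval of length $2pg_k$ at each end. Let $\Omega_{-1}$ be the set of
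regular pieces. For $0\le k\le H$, let $\Omega_k$ be the union of the
$k$-cells that are contained in $\Omega_{k-1}$ and have all their slots
in the core of a single $k$-window. Given a $k$-window, consider the
pieces of $\Omega_k$ whose slots lie in it, and join two of them when
they are comparable. The connected components are the
\emph{$k$-clusters} of this window.

A window has at most $p$ clusters, because the pieces of a processor are
pairwise comparable. For $k\ge1$, each $k$-cluster is contained in a
$(k-1)$-cluster, its \emph{parent}. We say that $k$-clusters are
\emph{siblings} if they have the same window and, when $k\ge1$, the same
parent.

\begin{lemma}
\label{lem.block}
Every union of sibling $k$-clusters is a $k$-block.
\end{lemma}

\begin{proof}
On one processor, the $k$-cells whose slots lie in a given core are
consecutive. The intersection of two runs is a run. By induction on~$k$,
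the pieces of $\Omega_k$ in a given window and on a given processor thus
form a run of $k$-cells. This run lies in a single cluster.

It remains to bound $|e_u-e_v|$. For $k=0$, it is at most~$D$. For
$k\ge1$, link $u$ to $v$ by a shortest sequence of comparabilities inside
the common parent. Such a sequence has at most two pieces per processor.
By~\eqref{eq.lip}, each step changes $e$ by at most $\ell_{k-1}/\eps$.
Hence $|e_u-e_v|\le2p\ell_{k-1}/\eps=4p\ell_k/\eps$.
\end{proof}

An $H$-cluster is \emph{mixed} if it contains pieces of several tasks.
Let $A^\circ$ be obtained from $A^*$ by freezing all pieces outside
$\Omega_H$, and all pieces of mixed clusters.

\begin{lemma}
\label{lem.freeze}
We have $\cost(A^\circ)\le\cost(A^*)+1024\,\eps\,\OPT$.
\end{lemma}

\begin{proof}
The set $\Omega_{k-1}\setminus\Omega_k$ is a union of $k$-cells. The time
span of each of them meets one of the $2^k+1$ intervals
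$[j\ell_k-2pg_k,j\ell_k+2pg_k]$. On one processor, at most two cells meet
such an interval without being contained in it. The cells that meet it
thus have total length at most $4pg_k+3g_k\le7pg_k$. Therefore
$r(\Omega_{k-1}\setminus\Omega_k)\le14p^2\gamma D$, and the sum over all
levels is at most $2\eps^2D$.

A mixed cluster contains pieces $u\prec v$ of different tasks, so the
task of $u$ ends in the core of the window. Hence at most $n$ windows
contain mixed clusters, and these clusters have total length at most
$np\ell_H\le\eps^2D$. The tiny pieces have total length at most
$nq\le\eps^2D$. Altogether, freezing costs at most $8F^3\cdot4\eps^2D$,
and we conclude with Lemma~\ref{lem.cap}.
\end{proof}

\subsection{Fitting an assignment in an interval}

Let $I_u=[s_u,s_u+r_u]$. For a path $P$ and an interval $J$, let
$\idle(P,J)$ be the measure of $J\setminus\bigcup_{u\in P}I_u$. An
assignment on $X$ \emph{fits} in $J$ if
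\[
\sum_{u\in P\cap X}(t_u-r_u)\le\idle(P,J)\qquad\text{for every path }P.
\]
Here $P$ may contain any pieces, in $X$ or not. The following properties
are immediate.
\begin{compactitem}
\item[(F1)] Fitting is preserved when $J$ is enlarged, and when frozen
pieces are added to~$X$.
\item[(F2)] If two assignments on disjoint sets fit in intervals with
disjoint interiors, then together they fit in any interval that contains
both.
\item[(F3)] If assignments on $X'$ and $X''$ both fit in $J$, and no path
meets both $X'$ and $X''$, then together they fit in~$J$.
\item[(F4)] An assignment on all pieces that fits in $[0,D]$ meets the
deadline.
\end{compactitem}

\medskip
Fitting can be expressed with release dates and due dates. For
$\alpha\le s_x$ and $\beta\ge s_x+r_x$, define
\[
\rho_\alpha(x)=\alpha+\max_{P\prec x}\sum_{u\in P}
\bigl|I_u\cap[\alpha,\infty)\bigr|,\qquad
\sigma_\beta(x)=\beta-\max_{P\succ x}\sum_{u\in P}
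\bigl|I_u\cap(-\infty,\beta]\bigr|,
\]
where $P$ ranges over the paths of strict predecessors, respectively
strict successors, of~$x$. Note that $\alpha\le\rho_\alpha(x)\le s_x$.

For $u\preceq v$, let $L(u,v)$ be the largest value of $r(P)$ over the
paths $P$ with first piece $u$ and last piece~$v$. A path that attains it
is called \emph{longest}. For an assignment $A$ on $X$, define $L_A(u,v)$
in the same way, with the durations of $A$ on $X$ and the lengths
elsewhere. If all slots of $X$ lie in $[\alpha,\beta]$, then
\begin{equation}
\label{eq.fit}
A\text{ fits in }[\alpha,\beta]\iff
\rho_\alpha(x)+L_A(x,x')\le\sigma_\beta(x')
\text{ for all }x\preceq x'\text{ in }X.
\end{equation}
For the direct implication, apply the definition of fitting to the
concatenation of three paths that attain $\rho_\alpha(x)$, $L_A(x,x')$
and $\sigma_\beta(x')$. For the converse, split any path that meets $X$
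at its first and last pieces in~$X$.

\subsection{Describing the surroundings of a block}

The algorithm does not know $\rho_\alpha$ and $\sigma_\beta$. We show
that they can be replaced by functions with few parameters.

Fix a nonempty $k$-block $X$, and write $g=g_k$, so that $q\le g/64$. Let
$U$ be the set of all pieces $u$, tiny or regular, such that $e_u$ is
within $\ell_k/\eps$ of the interval $[\min_Xe,\max_Xe]$. Then
$r(U)\le7p^2\ell_k/\eps$, and a path whose ends are in $U$ is contained
in~$U$. We compute a set $C\subseteq U$ of \emph{hubs} such that
\begin{equation}
\label{eq.hubs}
\text{if $u\preceq v$ are in $U$ and $L(u,v)\ge g/16$, then some longest
path from $u$ to $v$ meets $C$.}
\end{equation}
To do so, fix one longest path for each such pair. A piece of $U$ drawn
with probability proportional to its length lies on any one of these
paths with probability at least $\eps\gamma/(112p^2)$. Hence some piece
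always hits at least this fraction of the paths that are not yet hit. The
greedy algorithm thus gives $|C|\le1+224p^2\ln N/(\eps\gamma)$.

Let $\delta(u,v)=L(u,v)-r_v$ if $u\preceq v$, and $\delta(u,v)=-\infty$
otherwise. We have $\delta(u,v)\ge\delta(u,c)+\delta(c,v)$, with equality
if $c$ is on a longest path from $u$ to~$v$.

An \emph{entry profile} consists of a set $C^+\subseteq C$ that is a
suffix of the hubs on each processor, and of a list $c_1,\dots,c_a$ of
$a\le2p$ hubs. It defines the following functions on~$X$:
\[
h_0(x)=\max\Bigl(0,\max_{c\in C^+}\delta(c,x)\Bigr),\qquad
h_i(x)=\delta(c_i,x)\quad(1\le i\le a).
\]
An \emph{exit profile} and its functions $h'_j$ are defined
symmetrically, with prefixes instead of suffixes, and with $L(x,c)-r_x$
instead of $\delta(c,x)$. There are at most $(|C|+1)^{3p}\le\Lambda$
profiles of each kind, and the algorithm can list them.

\begin{prop}
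\label{prop.profile}
Suppose that the slots of $X$ lie in $[\alpha,\beta]$, and that
$[\alpha-g,\beta+g]$ lies in a $k$-window. Then there are an entry
profile, an exit profile, and dates $y_i,y'_j\in[0,D]$ such that, for all
$x\in X$,
\[
\rho_{\alpha-g}(x)\le\max_i\bigl(y_i+h_i(x)\bigr)\le\rho_\alpha(x),
\qquad
\sigma_\beta(x)\le\min_j\bigl(y'_j-h'_j(x)\bigr)\le\sigma_{\beta+g}(x).
\]
\end{prop}

The proof distinguishes two kinds of paths that enter~$X$. A path that is
often idle during $[\alpha-g,\alpha]$ has some slack, and a rough
estimate is enough for it. The other paths are busy most of the time.
With $p$ processors, few of them can be disjoint, so a few hubs account
for all of them exactly.

\begin{proof}
We prove the first statement. The second one follows by reversing both
the time axis and the order, since the proof uses only the
intervals~$I_u$, property~\eqref{eq.hubs}, and the following consequence
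of~\eqref{eq.lip}: a piece $u$ that is comparable to a piece of $X$ and
satisfies $I_u\subseteq[\alpha-g,\beta+g]$ belongs to~$U$.

Concatenating paths shows that
\begin{equation}
\label{eq.concat}
\rho_\theta(v)\ge\rho_\theta(u)+\delta(u,v)
\qquad\text{whenever }u\preceq v\text{ and }\theta\le s_u .
\end{equation}

\emph{The rough estimate.}
Let $y_0=\alpha$ and $C^+=\{c\in C:s_c\ge\alpha\}$. We claim that
\begin{equation}
\label{eq.rough}
\rho_\alpha(x)-g/8\le y_0+h_0(x)\le\rho_\alpha(x)
\qquad\text{for all }x\in X.
\end{equation}
The upper bound follows from~\eqref{eq.concat}. For the lower bound, take
a path $P$ that attains $\rho_\alpha(x)$, and let $u$ be the first piece
of $P\cup\{x\}$ with $s_u\ge\alpha$. At most one earlier piece of $P$
extends beyond $\alpha$, so $\rho_\alpha(x)\le\alpha+2q+\delta(u,x)$. As
$4q\le g/16$, it suffices to show that
\[
h_0(x)\ge\delta(u,x)-g/16-2q .
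\]
This is clear if $\delta(u,x)<g/16$. Otherwise, let $v$ be the first
piece with $\delta(u,v)\ge g/16$ on a longest path from $u$ to~$x$. Then
$\delta(u,v)<g/16+2q$. By~\eqref{eq.hubs}, there is a hub $c$ with
$u\preceq c\preceq v$. It belongs to $C^+$, and
$h_0(x)\ge\delta(c,x)\ge\delta(v,x)=\delta(u,x)-\delta(u,v)$. This proves
the claim.

\smallskip
\emph{Paths with slack.}
Let $\theta=\alpha-g$. For each $x\in X$, fix a path $P_x$ that attains
$\rho_\theta(x)$. Splitting its contribution at time $\alpha$ gives
\begin{equation}
\label{eq.slack}
\rho_\theta(x)\le\rho_\alpha(x)-\idle(P_x,[\theta,\alpha]).
\end{equation}
Call $x$ \emph{urgent} if $\idle(P_x,[\theta,\alpha])<g/8$. If $x$ is not
urgent, then $\rho_\theta(x)\le y_0+h_0(x)$ by~\eqref{eq.rough}
and~\eqref{eq.slack}.

\smallskip
\emph{Busy paths.}
Write $u\Rightarrow v$ when $u\preceq v$, $\theta\le s_u$, and equality
holds in~\eqref{eq.concat}. We use three facts.
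\begin{compactenum}[(i)]
\item If $u\preceq v$ belong to $P_x\cup\{x\}$ and $\theta\le s_u$, then
$u\Rightarrow v$.
\item The relation $\Rightarrow$ is transitive.
\item If $u\Rightarrow v$ and $c$ is on a longest path from $u$ to $v$,
then $c\Rightarrow v$.
\end{compactenum}
For~(i), the part of $P_x$ before $v$ attains $\rho_\theta(v)$, since
otherwise $P_x$ could be improved. Splitting this part at $u$ gives
$\rho_\theta(v)\le\rho_\theta(u)+\delta(u,v)$. For~(ii), if
$u\Rightarrow c\Rightarrow v$, then
$\rho_\theta(v)=\rho_\theta(u)+\delta(u,c)+\delta(c,v)
\le\rho_\theta(u)+\delta(u,v)$. For~(iii), we have
$\rho_\theta(v)=\rho_\theta(u)+\delta(u,c)+\delta(c,v)
\le\rho_\theta(c)+\delta(c,v)$.

For an urgent $x$, let $P'_x$ and $P''_x$ be the sets of pieces
$u\in P_x$ whose interval $I_u$ is contained in the first half,
respectively the second half, of $[\theta,\alpha]$. Each of these sets
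has total length at least $g/2-g/8-4q\ge g/4$. Choose a maximal family
$x_1,\dots,x_a$ of urgent pieces whose sets $P''_{x_i}$ are pairwise
disjoint. The pieces with $I_u$ in the second half have total length at
most $pg/2$, hence $a\le2p$.

Let $u_i$ and $v_i$ be the first and last pieces of $P'_{x_i}$. Since
$L(u_i,v_i)\ge g/4$, some hub $c_i$ lies on a longest path from $u_i$
to~$v_i$. By (i) and~(iii), $c_i\Rightarrow v_i$. We set
$y_i=\rho_\theta(c_i)\in[0,D]$. For every $x\in X$,
inequalities~\eqref{eq.concat} and~\eqref{eq.slack} give
$y_i+h_i(x)\le\rho_\theta(x)\le\rho_\alpha(x)$, which completes the upper
bound.

Finally, let $x$ be urgent. By maximality, $P''_x$ shares a piece $z$
with some $P''_{x_i}$. Then $c_i\Rightarrow v_i\Rightarrow z\Rightarrow
x$, and therefore $\rho_\theta(x)=y_i+h_i(x)$.
\end{proof}

\subsection{Trimming a list of assignments}

The \emph{border} of an assignment on a block $X$ records the modes of
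the first and last pieces of $X$ on each processor. There are at most
$4^p$ borders.

\begin{prop}
\label{prop.trim}
Given a nonempty $k$-block $X$ and a list $\LL$ of assignments on $X$,
one can compute, in time $(1+|\LL|)\Lambda|\II|^{O(1)}$, a \emph{trimmed}
list of at most $\Lambda$ assignments on $X$ with the following property.
Let $[\alpha,\beta]$ satisfy the hypotheses of
Proposition~\ref{prop.profile}, and let $A\in\LL$ fit in
$[\alpha,\beta]$. Then the trimmed list contains an assignment that has
the same border as $A$, costs at most $(1+\gamma)^2\cost(A)$, and fits in
$[\alpha-g_k,\beta+g_k]$.
\end{prop}

We round only the time that is available beyond the minimum durations.
The rounding error is then cancelled by a slight acceleration of the
pieces that are not frozen.

\begin{proof}
For an entry profile, an exit profile and an assignment $A$ on $X$, let
\[
M_A(i,j)=\max_{x\preceq x'\text{ in }X}
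\bigl(h_i(x)+L_A(x,x')+h'_j(x')\bigr).
\]
Define $M_0(i,j)$ likewise, with $L$ in place of~$L_A$. The pairs $(i,j)$
whose value is $-\infty$ do not depend on $A$, and we ignore them. For
the other pairs, $0\le M_0(i,j)\le M_A(i,j)$.

Let $\Gamma$ consist of the numbers $\gamma q(1+\gamma)^m$, for
$m=0,1,\dots$, up to the first one that is at least~$D$. For $z\le D$,
let $\lceil z\rceil_\Gamma$ be the least element of $\Gamma$ that is at
least~$z$. If $z\ge0$, then
$\lceil z\rceil_\Gamma\le(1+\gamma)z+\gamma q$. Any dates
$y_i,y'_j\in[0,D]$ define a matrix $\Theta$ by
\[
\Theta(i,j)=\bigl\lceil y'_j-y_i-M_0(i,j)\bigr\rceil_\Gamma .
\]
This matrix is determined by the position of $(y,y')$ relative to
$K\le(2p+1)^2|\Gamma|$ hyperplanes, in dimension at most $4p+2$. Such an
arrangement has at most $(2K+1)^{4p+2}\le\Lambda$ faces. We list them by
inserting the hyperplanes one at a time, and testing sign vectors by
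linear programming.

For each pair of profiles, each matrix $\Theta$ and each border, we
select a cheapest $B\in\LL$ that has this border and satisfies
$M_B-M_0\le\Theta$, if there is one. We divide by $1+\gamma$ the duration
of every piece that is not frozen in $B$, and put the result $B'$ in the
trimmed list. By~\eqref{eq.energy}, $\cost(B')\le(1+\gamma)^2\cost(B)$.

Now let $A$ be as in the statement, and take the profiles and dates of
Proposition~\ref{prop.profile}. By~\eqref{eq.fit}, we have
$M_A(i,j)\le y'_j-y_i$. Hence $z_{ij}=y'_j-y_i-M_0(i,j)$ is nonnegative,
and $A$ is eligible for the matrix $\Theta$ of these dates. The
assignment $B$ selected for the border of $A$ thus satisfies
$\cost(B)\le\cost(A)$.

We claim that $M_{B'}(i,j)\le y'_j-y_i$. Consider a path $P$ from
$x\in X$ to $x'\in X$ such that $\mu=h_i(x)+r(P)+h'_j(x')$ is finite. We
have $\mu\le M_0(i,j)$. Let $\zeta$ and $\zeta'$ be the values of
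$\sum_{u\in P\cap X}(t_u-r_u)$ in $B$ and in~$B'$. We must show that
$\mu+\zeta'\le M_0(i,j)+z_{ij}$, which is clear if $\zeta'=0$. A piece
that is not frozen in $B'$ has durations $t_u$ in $B$ and
$t'_u=t_u/(1+\gamma)$ in~$B'$. Since it is regular,
\[
(1+\gamma)(t'_u-r_u)=(t_u-r_u)-\gamma r_u\le(t_u-r_u)-\gamma q .
\]
If $\zeta'>0$, then $P$ contains such a piece, and
\[
(1+\gamma)\zeta'\le\zeta-\gamma q
\le M_0(i,j)-\mu+\Theta(i,j)-\gamma q
\le(1+\gamma)\bigl(M_0(i,j)-\mu+z_{ij}\bigr).
\]
This proves the claim. With Proposition~\ref{prop.profile}, it yields
$\rho_{\alpha-g_k}(x)+L_{B'}(x,x')\le\sigma_{\beta+g_k}(x')$ for all
$x\preceq x'$ in~$X$. By~\eqref{eq.fit}, $B'$ fits in
$[\alpha-g_k,\beta+g_k]$.
\end{proof}

\subsection{The algorithm}

We compute a list $\LL_k(X)$ for each $k$-block $X$, for $k=H,\dots,0$,
and by increasing size of $X$ within a level. The list of the empty block
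contains the empty assignment. For $X\ne\emptyset$, we generate the
following candidates, and trim them with Proposition~\ref{prop.trim}.

\begin{compactitem}
\item[(R1)] If $X$ lies within one task, take all assignments that give
the same duration to all pieces of~$X$.
\item[(R2)] For each partition of $X$ into two nonempty $k$-blocks $X'$
and $X''$, take all unions of a member of $\LL_k(X')$ and a member of
$\LL_k(X'')$ whose modes agree on common tasks.
\item[(R3)] Consider any two disjoint $(k+1)$-blocks $X',X''\subseteq X$,
possibly empty, any member of each of their lists, and any border
for~$X$. If $k=H$, both $X'$ and $X''$ are empty. Take a cheapest
assignment on $X$, if there is one, that extends the two members, has
this border, and freezes all other pieces. The modes that are not
prescribed are simply chosen task by task.
\end{compactitem}

\smallskip
At the end, we extend each member of each list $\LL_0(X)$ to all pieces,
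freezing the missing ones with the cheapest consistent modes. We return a
cheapest extension that meets the deadline. The output is thus always
feasible, and it remains to bound its cost.

Call an assignment on a block $X$ \emph{faithful} if it has the same
border as the restriction $A^\circ|_X$. A task that has pieces both
inside and outside $X$ owns the first or the last piece of $X$ on its
processor. A faithful assignment therefore gives this task its mode
in~$A^\circ$. It follows that faithful assignments on disjoint blocks are
consistent with each other, and with $A^\circ$ on the remaining pieces.
If we combine them in this way on a larger block $X$, the result is again
faithful, because a first or last piece of $X$ that belongs to a
sub-block is also first or last in that sub-block.

For $a\ge0$, let $J(X,a)$ be the smallest interval that contains the
slots of $X$, extended by $a$ on both sides.

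\begin{lemma}
\label{lem.invariant}
Let $X$ be a union of $j\ge1$ sibling $k$-clusters. Then $\LL_k(X)$
contains a faithful assignment that fits in $J(X,(p+j)g_k)$ and costs at
most $(1+\gamma)^{2(p(H-k)+j)}\cost(A^\circ|_X)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem.block}, $X$ is a $k$-block. Its slots lie in a core,
and $j\le p$, so $J(X,(p+j)g_k)$ lies in the window. By
Proposition~\ref{prop.trim}, it is enough to find a faithful candidate
that fits in $J(X,(p+j-1)g_k)$ and costs at most
$(1+\gamma)^{2(p(H-k)+j-1)}\cost(A^\circ|_X)$. We use induction on $H-k$,
and then on~$j$.

\emph{Suppose that $j\ge2$.} Split $X$ into one cluster and the union of
the others. No path meets both parts. Rule~(R2) combines the two
assignments given by induction, and (F1) and (F3) show that this
candidate is suitable.

\emph{Suppose that $j=1$ and $k=H$.} If $X$ is mixed, then $A^\circ$
freezes all of~$X$. Rule~(R3) generates a faithful frozen candidate that
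costs no more than $A^\circ|_X$, and it fits in any interval. Otherwise,
$A^\circ|_X=A^*|_X$ is generated by~(R1). It fits in $J(X,0)$, because a
path $P$ is idle during the disjoint intervals $(s_u+r_u,s_u+t^*_u)$, for
$u\in P\cap X$.

\emph{Suppose that $j=1$ and $k<H$.} Let $X'$ and $X''$ be the unions of
the children of $X$ in the first and second halves of its window. Each of
them is empty, or is a union of at most $p$ siblings. If $X'$ is
nonempty, induction gives a faithful assignment on $X'$ of cost at most
$(1+\gamma)^{2p(H-k)}\cost(A^\circ|_{X'})$ that fits in
$J(X',2pg_{k+1})$. This interval lies in the first half of the window,
and also in $J(X,pg_k)$. The same holds for $X''$ and the second half.
The other pieces of $X$ are outside $\Omega_{k+1}$, so they are frozen
in~$A^\circ$. Completing the two assignments with $A^\circ$ gives a
faithful assignment of the required cost, which fits in $J(X,pg_k)$ by
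(F1) and~(F2). Rule~(R3) generates a candidate with the same durations,
the same border, and no greater cost.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.scheme}]
The set $\Omega_0$ is a union of at most $p$ siblings. Take the member of
$\LL_0(\Omega_0)$ given by Lemma~\ref{lem.invariant}, or the empty
assignment if $\Omega_0=\emptyset$. It fits in $[0,D]$, so its extension
meets the deadline by (F1) and~(F4). Since it is faithful, the extension
costs at most $(1+\gamma)^{2p(H+1)}\cost(A^\circ)$. We have
$2p(H+1)\gamma\le\eps^2$. By~\eqref{eq.refcost} and
Lemma~\ref{lem.freeze}, the energy of the output is at most
\[
\exp(\eps^2)\left((1-\eps)^{-4}(1+\gamma)^2+1024\,\eps\right)\OPT
=(1+O(\eps))\,\OPT .
\]

For the running time, note that $H$, $1/\gamma$, $|C|$, $|\Gamma|$ and
the number of possible durations of a regular piece are all bounded by
$(p\ln(3n)/\eps)^{O(1)}$, for every value of $F$ that is tried. Each
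level has at most $N\Lambda$ blocks, each list has at most $\Lambda$
members, and each block has at most $N^2\Lambda$ candidates. All numbers
are rationals whose size is polynomial in $|\II|$ and $1/\eps$. The total
time is therefore $\Lambda|\II|^{O(1)}$. Finally, the inequality
$x^p\le p!\exp(x)$ gives $(\ln(3n))^p\le3n\,p^p$, so that
$\Lambda\le(p/\eps)^{O(p)}n^{O(1)}$.
\end{proof}

\section{Lower bounds for \tricritcont}
\label{sec.lower}

We now let $p$ be part of the input. The Exponential Time Hypothesis
(ETH) asserts that 3-SAT with $k$ variables needs time $2^{\Omega(k)}$.
We rely on the following statements.
\begin{compactitem}
\item By the PCP theorem~\cite{ALMSS}, there is $\xi>0$ for which it is
NP-hard to distinguish satisfiable 3-CNF formulas from those in which at
most a fraction $1-\xi$ of the clauses can be satisfied.
\item Gap-ETH~\cite{Dinur,MR} is the hypothesis that, for some $\xi>0$,
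this distinction cannot be made in time $2^{o(k)}$ on formulas with $k$
variables and $O(k)$ clauses.
\item Under ETH, there is no computable function $\psi$ such that the
existence of a $k$-clique in a graph with $\nu$ vertices can be decided
in time $\psi(k)\nu^{o(k)}$~\cite{CHKX}.
\end{compactitem}

\begin{theorem}
\label{thm.lower}
The following hold for \tricritcont when $p$ is part of the input, even
if all weights lie in $[1,8]$ and all numbers are written in unary.
\begin{compactenum}[(i)]
\item For some constant $\eps_0>0$, it is NP-hard to find a
$(1+\eps_0)$-approximation.
\item Under ETH, no algorithm finds a $(1+\eps)$-approximation for every
given $\eps$ in time $\psi(p)(|\II|/\eps)^{o(p)}$, with $\psi$
computable.
\item Under Gap-ETH, for some constant $\eps_1>0$, no algorithm finds a
$(1+\eps_1)$-approximation in time $2^{o(p)}|\II|^{O(1)}$.
\end{compactenum}
\end{theorem}

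All three bounds come from one reduction. Consider $k$ variables over a
domain of size $\nu\ge2$, and a list of $m\ge1$ \emph{patterns}, each of
which prescribes the values of at most three variables. The patterns are
divided into $S$ nonempty groups of size at most~$Q$. Let $\mathrm{val}$
be the largest number of patterns matched by one valuation of the
variables.

\begin{lemma}
\label{lem.reduction}
In time polynomial in $k$, $\nu$ and $m$, one can build a feasible
instance of \tricritcont with $p\le k+1+4Q$, weights in $[1,8]$ and
numbers written in unary, together with rationals $E_0,\Delta>0$, such
that
\[
E_0-\Delta\left(\mathrm{val}+\tfrac12\right)\le\OPT\le
E_0-\Delta\,\mathrm{val}
\qquad\text{and}\qquad E_0/\Delta=O(\nu(kS+m)).
\]
\end{lemma}

The value of a variable is encoded by the delay of a processor. Each
pattern is checked by a task that has time for a profitable re-execution
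only if the delays match the pattern. Delays may grow during the
schedule, so the checks are repeated many times.

\begin{proof}
Identify the domain with $\{\frac1{2\nu},\frac2{2\nu},\dots,\frac12\}$.
Add a variable of index $0$, whose value is always $0$, and let every
pattern prescribe this value for it. Let $\eta=1/(8\nu)$, and let $\tau$
be a multiple of $\eta/2$ in $[2\sqrt2+\eta/2,\,2\sqrt2+\eta]$, so that
$\tau<3$. We set
\[
\fmax=\fr=1,\qquad\fmin=2/\tau,\qquad d=0,\qquad\lambda_0=1/1000 .
\]
For $w_i\le8$, we have $\finf=\sqrt{\lambda_0w_i}<\fmin$. Hence a task of
weight $w$ and duration $t\ge w$ needs energy exactly $w$ if
$t\le2\sqrt2\,w$. It always needs at least $(1-\kappa)w$, where
$\kappa=1-8/\tau^2\ge\eta/4$, and this value is reached when $t=\tau w$.

\smallskip
\emph{The instance.} There are $R=8\nu(k+1)m$ \emph{rounds}. Each round
has $S$ \emph{stages}, one per group. The stages are numbered from $1$ to
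$M=RS$. Let $\Pi=7+\tau$ and $D=M\Pi+5/2$.
\begin{compactitem}
\item Each variable $j\in\{0,\dots,k\}$ has its own processor. It
executes tasks $B_{j,0},\dots,B_{j,M}$ of weight~$2$, with one task of
weight $5+\tau$ between any two consecutive ones.
\item For each stage $i$ and each pattern of its group, there is a
\emph{probe} of weight~$1$. For each variable $j$ of the pattern, with
prescribed value $a_j$, there are two \emph{links}. The first has weight
$3-a_j$, follows $B_{j,i-1}$ and precedes the probe. The second has
weight $2+a_j$, follows the probe and precedes~$B_{j,i}$.
\item Each pattern of a stage uses one auxiliary processor per variable,
which executes the two links of this variable. The probe is placed
between the links of variable~$0$. The auxiliary processors, at most $4Q$
in all, are reused from one stage to the next.
\end{compactitem}
Let $E_0$ be the total weight, and let $\Delta=R\kappa$. Since
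$E_0=O(R(kS+m))$, the bound on $E_0/\Delta$ holds.

Any task other than a probe has weight $w\ge2$, and lies on a path of
total weight at least $M\Pi+2-(\tau-1)>D-5/2$. Its duration is thus less
than $w+5/2<2\sqrt2\,w$. So only the probes can save energy with respect
to $E_0$, and each of them saves at most~$\kappa$.

\smallskip
\emph{From a valuation to a schedule.} Given values $y_j$, start
$B_{j,i}$ at time $i\Pi+y_j$, and run all tasks other than the probes
once at speed~$1$. In stage $i$, start each first link when $B_{j,i-1}$
ends, and finish each second link when $B_{j,i}$ starts. The auxiliary
tasks of stage $i$ lie in $[(i-1)\Pi+2,\,i\Pi+1/2]$, so different stages
do not overlap. The time left for a probe is
\[
\tau+\min_j(y_j-a_j)-\max_j(y_j-a_j)\ge\tau-1\ge1,
\]
where $j$ ranges over the variables of its pattern. The schedule is
therefore feasible. If the pattern is matched, the probe has time $\tau$
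and saves~$\kappa$. Hence $\OPT\le E_0-\Delta\,\mathrm{val}$.

\smallskip
\emph{From a schedule to valuations.} In a feasible schedule, write the
starting time of $B_{j,i}$ as $i\Pi+y_j(i)$. Since $\fmax=1$, we have
$0\le y_j(0)\le\dots\le y_j(M)\le1/2$. Call a round \emph{calm} if no
$y_j$ grows by more than $\eta$ over its stages. At most
$(k+1)/(2\eta)=4\nu(k+1)$ rounds are not calm. Together, they save at
most $4\nu(k+1)m\kappa=\Delta/2$.

Consider a calm round, and let $y_j$ denote the delays at its beginning.
For any two variables $j$ and $j'$ of its pattern, a probe of stage $i$
in this round has duration at most
\[
\tau+(y_j(i)-a_j)-(y_{j'}(i-1)-a_{j'})
\le\tau+\eta+(y_j-a_j)-(y_{j'}-a_{j'}).
\]
To save energy, it needs a duration greater than $2\sqrt2\ge\tau-\eta$.
Taking in turn $j'=0$ and $j=0$, we obtain $|y_j-y_0-a_j|<2\eta$ for each
variable $j$ of the pattern. The values of the domain are $4\eta$ apart,
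so for $j\ge1$, $a_j$ is the unique value closest to $y_j-y_0$. A single
valuation thus matches the patterns of all probes that save energy in
this round, and the round saves at most $\kappa\,\mathrm{val}$. Summing
over the rounds gives $\OPT\ge E_0-\Delta(\mathrm{val}+1/2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.lower}]
If $E$ is the energy of a $(1+\eps)$-approximation for the instance of
Lemma~\ref{lem.reduction}, then
\begin{equation}
\label{eq.decode}
\mathrm{val}-\eps E_0/\Delta\le(E_0-E)/\Delta\le\mathrm{val}+1/2 .
\end{equation}

For (i) and (iii), take a 3-CNF formula with $c$ clauses and $k\le3c$
variables. For each clause, create one pattern for each valuation of its
variables that satisfies it. Put all patterns in one group. Then
$\mathrm{val}$ is the largest number of clauses that can be satisfied,
$p=O(c)$, and $E_0/\Delta=O(c)$. Choose a constant $\eps$ such that
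$\eps E_0/\Delta\le\xi c/2$. As soon as $c>1/\xi$,
inequality~\eqref{eq.decode} separates $\mathrm{val}=c$ from
$\mathrm{val}\le(1-\xi)c$. This proves~(i). When $c=O(k)$, we have
$p=O(k)$, which proves~(iii).

For (ii), take a graph with $\nu\ge k\ge2$ vertices and at least one
edge, and use its vertices as the domain. Create one pattern for each
pair of variables $j<j'$ and each ordered pair of adjacent vertices. Then
$\mathrm{val}=\binom k2$ if the graph has a $k$-clique, and
$\mathrm{val}\le\binom k2-1$ otherwise. Put each pattern in its own
group, so that $p\le k+5$. With $\eps=\Delta/(4E_0)$,
inequality~\eqref{eq.decode} separates the two cases. Both $|\II|$ and
$1/\eps$ are bounded by a fixed polynomial in~$\nu$. An algorithm as
in~(ii) would therefore decide the existence of a $k$-clique in time
$\psi'(k)\nu^{o(k)}$ for a computable $\psi'$, contradicting ETH.
\end{proof}

\section{Conclusion}
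\label{sec.conclusion}

The NP-hardness theorem of~\cite{ABR} left open how closely the optimal
energy of a mapped task graph can be approached. With continuous speeds,
the answer is governed by the number of processors. On any fixed number
of processors, every DAG admits an FPTAS, even when the deadline leaves
no slack on the critical path. With an unbounded number of processors,
some constant ratio is NP-hard to achieve. In between, the time
$(p/\eps)^{O(p)}|\II|^{O(1)}$ is sufficient, and its exponent is optimal
up to a constant factor under ETH.

Several questions remain. For a fixed small $\eps$, there is a gap
between our upper bound $2^{O(p\log p)}$ and the exponential lower bound
given by Gap-ETH. Our proofs cover continuous speeds only, and the
\textsc{Vdd-Hopping} model of~\cite{ABR} would need a substitute
for~\eqref{eq.energy}. Finally, the constants of the scheme are large,
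and we have not implemented it. It would be interesting to know whether
freezing a few short periods of a schedule, and optimizing between them,
also leads to a useful heuristic.

\end{document}
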